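# Quadratic Optimal Control of Linear Complementarity Systems: Existence of solutions and the sharp order of the direct method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the quadratic optimal control of linear complementarity systems (LCS) with fixed initial state and free final state. The matrix $D$ of the complementarity condition is arbitrary. We assume that $\operatorname{im}C\subseteq\operatorname{im}E$ and that the state weight $Q$ is positive on an explicit cone of jump directions; both hold if $E$ is invertible and $Q$ is positive definite. Optimal solutions fail to exist for open sets of data, but the infimum is always attained by a generalized process that combines chattering and jumps. The optimal value of the Euler direct method with step $h$ converges to the infimum with error $O(h^{2/3})$. The order is one if $D$ is an $R_0$-matrix, and for every other $D$ there are data for which it is exactly $2/3$. Adding a jump variable restores order one. When $D=0$, this amounts to deleting the orthogonality constraint, which makes the discrete problem convex. Without either assumption the direct method can fail to converge to the infimum.

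## 1 Introduction

This article is concerned with the problem

$$\min\ J(x,u,v)=\int_0^T\big(x(t)^\intercal Qx(t)+u(t)^\intercal Uu(t)\big)\,dt, \tag{1}$$

$$\text{subject to}\ \begin{cases}\dot x=Ax+Bv+Fu,\\ 0\le v\perp w=Cx+Dv+Eu\ge0,\\ x(0)=x_0,\quad x(T)\ \text{free},\end{cases}\tag{2}$$

where $x(t)\in\mathbb R^n$, $u(t),v(t)\in\mathbb R^m$, $U$ is symmetric positive definite and $Q$ is symmetric positive semidefinite. A triple is *admissible* if $x$ is absolutely continuous, $u\in L^2$, $v\in L^1$, and (2) holds almost everywhere. Let $V$ be the infimum of $J$. For $h=T/L$, the *direct method* computes the optimal value $V_h$ of the mathematical program with equilibrium constraints (MPEC)

$$\min\ J_h=h\sum_{k=0}^{L-1}\big(x_k^\intercal Qx_k+u_k^\intercal Uu_k\big)\quad\text{s.t.}\ \begin{cases}x_{k+1}=x_k+h(Ax_k+Bv_k+Fu_k),\\ 0\le v_k\perp Cx_k+Dv_k+Eu_k\ge0.\end{cases}\tag{3}$$

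Vieira, Brogliato and Prieur [15] derived first-order conditions for (1)(2) from the work of Guo and Ye [6], and solved (3) numerically. They had to assume that an optimal solution exists, and they single out existence as an open question. They proved that the stationarity conditions of (3) are consistent, but not that the method converges. Their computations show large peaks in $v$, and they ask for a theory that allows state jumps. The three issues have the same origin: the constraint set is not convex, and $v$ does not appear in the cost.

Later work on such problems has concentrated on solving the finite-dimensional programs [9, 11]. For discontinuous dynamics, fixed-step discretizations are known to produce wrong sensitivities [14]. Existence under complementarity constraints is obtained in [2] by taking controls in $H^1$, which changes the problem. Chattering is handled by convexification in switched systems [1], and bounded convexified controls can be rounded onto a grid with error $O(h)$ [13]. Simultaneous oscillations, concentrations and jumps are described in [8], where the result on the absence of a relaxation gap assumes a cost that is coercive in the whole control. None of these results gives the limit of $V_h$, or a rate, when $v$ can be unbounded at no cost.

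Let $\Lambda$ be the convex cone generated by $\{Bv:\ 0\le v\perp Dv\ge0\}$. We call it the *jump cone*. The following assumption is in force except in Examples 2 and 3.

**Assumption 1.** *(a) $\operatorname{im}C\subseteq\operatorname{im}E$. (b) $\Lambda\cap\ker Q=\{0\}$.*

Part (a) is the weakest hypothesis on $C$ and $E$ under which necessary conditions are derived in [15]. Part (b) holds for every $D$ if $Q$ is positive definite, and for every $Q$ if $D$ is a P-matrix.

Our main result is the estimate

$$V-ch\ \le\ V_h\ \le\ V+ch^{2/3},$$

together with the fact that the exponent $2/3$ is attained, for suitable data, by every $D$ that is not an $R_0$-matrix. The exponent comes from a balance. Motion along $\Lambda$ is produced by pulses of $v$, and each pulse holds the system in an expensive mode for a whole step. Thus $N$ pulses cost about $Nh$, and leave a tracking error of about $N^{-2}$. The same balance occurs in Müller's model of microstructure [10]. The main work is to reach the error $N^{-2}$ without any structural hypothesis on the optimal solution.

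Section 2 proves that $V$ is attained by a generalized process, derives its first-order conditions, and shows that ordinary solutions may fail to exist. Section 3 contains the convergence theorem, its sharpness, and a corrected scheme of order one. Section 4 treats $D=0$, with $E$ invertible, $B$ injective and $Q$ positive definite. There one convex problem decides both existence and the order of (3). Section 5 concludes, and one proof is deferred to the Appendix.

**Notation and definitions.** We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell^1$ norm and $\|\cdot\|$ for the norm of $L^2(0,T)$. The $e_i$ are the unit vectors and $\mathbf 1=\sum e_i$. We set $\mathrm{SOL}(q,D)=\{v:0\le v\perp Dv+q\ge0\}$. The matrix $D$ is an $R_0$-matrix if $\mathrm{SOL}(0,D)=\{0\}$; every P-matrix is one [3]. The letter $c$ and the symbol $O(\cdot)$ refer to positive constants that may change from line to line. They depend only on the data and on the optimal process under consideration.

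## 2 Generalized solutions of the optimal control problem (1)(2)

### 2.1 Preliminaries

#### 2.1.1 Modes and jump directions

Fix $K$ with $C=EK$, and put $z=u+Kx$ and $\tilde A=A-FK$. Then (2) becomes

$$\dot x=\tilde Ax+Fz+Bv,\qquad v\in\mathrm{SOL}(Ez,D),\tag{4}$$

with running cost $\ell(x,z)=x^\intercal Qx+(z-Kx)^\intercal U(z-Kx)$. The same substitution applies to (3). The choice $z=v=0$ shows that $V<\infty$.

**Lemma 1.** *There are a finite set $\mathcal B$ of modes, polyhedral cones $Z_\beta\subseteq\mathbb R^m$ and matrices $M_\beta$, $\beta\in\mathcal B$, such that:*

1. *$M_\beta z\in\mathrm{SOL}(Ez,D)$ for all $z\in Z_\beta$.*
2. *Every $v\in\mathrm{SOL}(Ez,D)$ can be written $v=\sum_\beta\theta_\beta M_\beta z+v^\circ$. Here $\theta$ is a probability vector, $\theta_\beta=0$ unless $z\in Z_\beta$, and $v^\circ\in\mathrm{SOL}(0,D)$. If $\mathrm{SOL}(Ez,D)$ is bounded, one can take $v^\circ=0$.*

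*Proof.* The set $\mathrm{SOL}(Ez,D)$ is the union, over $\sigma\subseteq\{1,\dots,m\}$, of the polyhedra

$$\Omega_\sigma(z)=\{v\ge0:\ Dv+Ez\ge0,\ \ v_i=0\ (i\notin\sigma),\ \ (Dv+Ez)_i=0\ (i\in\sigma)\}.$$

A mode $\beta$ consists of a set $\sigma$ and of $m$ of the equations $v_i=0$, $(Dv+Ez)_i=0$ whose gradients in $v$ are independent. Let $M_\beta z$ be the solution of these equations, and let $Z_\beta=\{z:M_\beta z\in\Omega_\sigma(z)\}$. A nonempty $\Omega_\sigma(z)$ contains no line. It is therefore the sum of its recession cone $\Omega_\sigma(0)$ and of the convex hull of its vertices. Each vertex is some $M_\beta z$ with $z\in Z_\beta$. □

One of the modes has $M_\beta=0$ and $Z_\beta=\{z:Ez\ge0\}$. We call it the *inactive mode*.

Collect nonzero generators $v^1,\dots,v^r\in\mathrm{SOL}(0,D)$ of the cones $\Omega_\sigma(0)$. The vectors $Bv^i$ generate $\Lambda$, which is thus polyhedral. By Carathéodory's theorem, every $\lambda\in\Lambda$ equals $\sum\gamma_iBv^i$ with $0\le\gamma_i\le c|\lambda|$.

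Let $\Lambda_0=\Lambda\cap(-\Lambda)$. Let $\Gamma\in\mathbb R^{n\times n_1}$ have nonzero columns that generate the pointed cone $\Lambda\cap\Lambda_0^\perp$, so that $\Lambda=\Lambda_0+\Gamma\mathbb R^{n_1}_+$. The cases $r=0$ and $n_1=0$ are allowed. For $a=(\xi,z)\in\Lambda_0\times\mathbb R^m$, put

$$G_\beta a=\tilde A\xi+(F+BM_\beta)z,\qquad Py=\begin{pmatrix}Q^{1/2}y\\-U^{1/2}Ky\end{pmatrix},\qquad Sa=\begin{pmatrix}Q^{1/2}\xi\\U^{1/2}(z-K\xi)\end{pmatrix}.$$

Then $\ell(y+\xi,z)=|Py+Sa|^2$. If $\mu\ge0$ and $P\Gamma\mu+Sa=0$, Assumption 1(b) gives $\Gamma\mu+\xi=0$, hence $\xi=0$, $\mu=0$ and $z=0$. By homogeneity and compactness,

$$|\mu|+|a|\le c\,|P\Gamma\mu+Sa|\qquad\text{for all }\mu\in\mathbb R^{n_1}_+,\ a\in\Lambda_0\times\mathbb R^m.\tag{5}$$

#### 2.1.2 Generalized processes

The next definition combines the usual convexification of modes with Goh's device [5] of using an integrated control as a new control.

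**Definition 1.** *A generalized process $\pi$ consists of a measurable probability vector $(\theta_\beta(t))_{\beta\in\mathcal B}$, measurable functions $a_\beta=(\xi_\beta,z_\beta)$ with values in $\mathcal A_\beta=\Lambda_0\times Z_\beta$, and a nondecreasing right-continuous function $\mu:[0,T)\to\mathbb R_+^{n_1}$, such that $|\mu|^2+\sum\theta_\beta|a_\beta|^2$ is integrable. Its state $y$ and its cost are given by*

$$y(t)=x_0+X(t)+\int_0^t\tilde Ay,\qquad X(t)=\Gamma\mu(t)+\int_0^t\sum_\beta\theta_\beta G_\beta a_\beta,\tag{6}$$

$$J(\pi)=\int_0^T\rho,\qquad \rho=\sum_\beta\theta_\beta|Py+Sa_\beta|^2 .$$

*We set $\mu(0^-)=0$ and $\bar a=\sum\theta_\beta a_\beta$, and we denote the infimum of $J(\pi)$ by $V^*$.*

Near time $t$, the process spends a fraction $\theta_\beta$ of its time in mode $\beta$, at the state $y+\xi_\beta$ and with the control $z_\beta$. The measure $d\mu$ records the irreversible pulses.

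Suppose that

$$x(t)=x_0+\sum_i\gamma_i(t)Bv^i+\int_0^t\Big(\tilde Ax+Fz+B\sum_\beta\theta_\beta M_\beta z\Big),\tag{7}$$

where $z\in L^2$, $\theta_\beta=0$ unless $z\in Z_\beta$, and the $\gamma_i\ge0$ are bounded, nondecreasing and right-continuous. Write $Bv^i=\xi^i+\Gamma\mu^i$ with $\xi^i\in\Lambda_0$ and $\mu^i\ge0$. Put $\xi=\sum\gamma_i\xi^i$ and $\mu=\sum\gamma_i\mu^i$, and let $a_\beta=(\xi,z)$ where $\theta_\beta>0$ and $a_\beta=0$ elsewhere. This is a generalized process with $y=x-\xi$ and cost $\int\ell(x,z)$.

By Lemma 1 and measurable selection [12, Theorem 14.16], every admissible triple has the form (7) with absolutely continuous $\gamma_i$. Hence $V^*\le V$.

**Lemma 2.** *For every generalized process, the function $g=y-\Gamma\mu$ satisfies*

$$\sup|g|^2+\int_0^T\Big(|\dot g|^2+|\mu|^2+\sum\theta_\beta|a_\beta|^2\Big)\le c\,(1+J(\pi)).$$

*Proof.* By (5), $|\mu|^2+\sum\theta_\beta|a_\beta|^2\le c(\rho+|g|^2)$. By (6), $|\dot g|^2\le c(\rho+|g|^2)$ as well, and $g(0)=x_0$. Gronwall's lemma gives the result. □

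### 2.2 Existence and first-order conditions

**Proposition 1.** *The infimum $V^*$ is attained.*

*Proof.* Take a minimizing sequence $\pi^k$. Lemma 2 and monotonicity give $|\mu^k(t)|^2\le c/(T-t)$. By Lemma 2 and Helly's theorem we may assume that:

- $\theta^k\rightharpoonup\theta$ weakly-$*$ in $L^\infty$, and $\theta^k_\beta a^k_\beta\rightharpoonup\omega_\beta$ in $L^2$;
- $g^k\to g$ uniformly;
- $\mu^k\to\mu$ almost everywhere and weakly in $L^2$, with $\mu$ nondecreasing and right-continuous.

Since $\mathcal A_\beta$ is a closed convex cone, $\omega_\beta(t)\in\mathcal A_\beta$ almost everywhere.

The function $(\theta,\omega)\mapsto|\omega|^2/\theta$, extended by $0$ at $(0,0)$ and by $+\infty$ when $\theta=0\neq\omega$, is convex and lower semicontinuous. Its integral is thus weakly lower semicontinuous. It follows that $\omega_\beta=\theta_\beta a_\beta$ with $a_\beta\in\mathcal A_\beta$ and $\int\theta_\beta|a_\beta|^2<\infty$. Equation (6) is linear in $(y,\mu,\omega)$, so $y=g+\Gamma\mu$ is the state of the limit process.

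On $[0,T']$ with $T'<T$, $y^k\to y$ boundedly almost everywhere. Therefore $\theta^k_\beta(Py^k+Sa^k_\beta)\rightharpoonup\theta_\beta(Py+Sa_\beta)$ in $L^2(0,T')$. The same lower semicontinuity gives $\int_0^{T'}\rho\le V^*$. Let $T'\to T$. □

The *adjoint state* of a process $\pi$ is the solution of

$$-\dot p=\tilde A^\intercal p+2P^\intercal(Py+S\bar a),\qquad p(T)=0.\tag{8}$$

Let $\pi'$ be another process, and put $\delta=y'-y$. Since $\delta=X'-X+\int_0^t\tilde A\delta$, we have $\sup|\delta|\le c\sup|X'-X|$. An integration by parts gives $\int2P\delta\cdot(Py+S\bar a)=-\int\dot p\cdot(X'-X)$. Expanding the squares, we obtain the exact identity

$$\begin{aligned}J(\pi')-J(\pi)={}&\int_0^T\Big(\sum\theta'_\beta|Py+Sa'_\beta|^2-\rho\Big)-\int_0^T\dot p\cdot(X'-X)\\&+\int_0^T\Big(|P\delta|^2+2P\delta\cdot S(\bar a'-\bar a)\Big).\end{aligned}\tag{9}$$

Let $H_\beta(y,p,a)=|Py+Sa|^2+p\cdot G_\beta a$. By (5), this is a strongly convex quadratic function of $a\in\Lambda_0\times\mathbb R^m$. Its minimizer $\alpha_\beta(y,p)$ over $\mathcal A_\beta$ is a metric projection of a linear function of $(y,p)$, so $\alpha_\beta$ is Lipschitz.

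**Proposition 2.** *Let $\pi$ be an optimal generalized process. Then:*

1. *$\mu$ is bounded.*
2. *For almost every $t$, each pair $(\beta,a_\beta(t))$ with $\theta_\beta(t)>0$ minimizes $H_\beta(y(t),p(t),a)$ over all $\beta\in\mathcal B$ and $a\in\mathcal A_\beta$.*
3. *$\Gamma^\intercal p\ge0$ on $[0,T]$, and $\int_{[0,T)}\Gamma^\intercal p\cdot d\mu=0$.*

*Proof.* 1. Fix $s<T$, and choose $\beta$ with $|Py(s)+Sa_\beta(s)|^2\le\rho(s)$. By (5) and Lemma 2, $|y(s)|+|a_\beta(s)|\le c(1+\rho(s))^{1/2}$. Consider the process that follows $\pi$ until time $s$, and then stays in mode $\beta$ with $a=a_\beta(s)$ and $\mu=\mu(s)$. Its running cost at $t>s$ is at most $\rho(s)+c(t-s)(1+\rho(s))$. By optimality,

$$R(s):=\frac1{T-s}\int_s^T\rho\ \le\ \rho(s)+c(T-s)(1+\rho(s)).$$

Hence $\dot R=(R-\rho)/(T-s)\le c(1+\rho)$. The right-hand side is integrable, so $R$ is bounded. Monotonicity of $\mu$ and (5) now give

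$$|\mu(s)|^2\le\frac1{T-s}\int_s^T|\mu|^2\le c\,(1+R(s))\le c.$$

2. Let $t$ be a continuity point of $y$ and a Lebesgue point of $\rho$, $\sum\theta_\beta G_\beta a_\beta$ and $\sum\theta_\beta|a_\beta|$. Use a fixed mode $\beta'$ and a fixed $a\in\mathcal A_{\beta'}$ on $[t,t+\varepsilon]$, and change nothing else. The last integral in (9) is $O(\varepsilon^2)$. The first two terms add up to

$$\int_t^{t+\varepsilon}\Big(H_{\beta'}(y,p,a)-\sum\theta_\beta H_\beta(y,p,a_\beta)\Big).$$

Divide by $\varepsilon$ and let $\varepsilon\to0$. The weighted mean of the $H_\beta(y,p,a_\beta)$ at $t$ is then at most the global minimum, which proves the claim.

3. Apply (9) with $\mu'=\mu+\varepsilon\mathbb 1_{[t,T)}e_i$, and then with $\mu'=(1-\varepsilon)\mu$, leaving $\theta$ and $a$ unchanged. The last integral is again $O(\varepsilon^2)$. The first variation gives $(\Gamma^\intercal p(t))_i\ge0$, and the second gives $\int\Gamma^\intercal p\cdot d\mu\le0$. □

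By item 2 we may, and always do, take $a_\beta=\alpha_\beta(y,p)$ everywhere for an optimal process. Then the $a_\beta$ are bounded, $g$ and $p$ are Lipschitz, and

$$|y(t)-y(s)|+|a_\beta(t)-a_\beta(s)|\le c\big(|t-s|+|\mu(t)-\mu(s)|\big).\tag{10}$$

Nothing is claimed about the regularity of $\theta$ or the fine structure of $d\mu$.

### 2.3 Approximation with finitely many switches

A generalized process is *elementary* if $[0,T)$ is divided into finitely many intervals $[\tau_j,\tau_{j+1})$, on each of which a single mode is used and $a$ and $\mu$ are constant. On each interval, $x=y+\xi$ then solves (4) with $v=M_\beta z$. At each $\tau_j$, including $\tau_0=0$, it jumps by an element of $\Lambda$.

Averaging the controls over intervals of length $1/N$ gives an error $O(1/N)$ in general. We gain one order by choosing the sequence in which modes and pulses are used. The random choice below is adapted from $\alpha$-point scheduling [4].

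**Proposition 3.** *For every $N\ge1$ there is an elementary process $\pi'$, with at most $cN$ intervals and with $a'$ and $\mu'$ bounded by $c$, such that $J(\pi')\le V^*+cN^{-2}$.*

*Proof.* Let $\pi$ be optimal and let $\varepsilon=1/N$. Cut $[0,T)$ at the multiples of $T\varepsilon$, and at the first times at which $|\mu|_1$ reaches or exceeds each multiple of $\varepsilon$. This gives at most $cN$ intervals $I=[t_j,t_{j+1})$. By (10), the functions $\mu$, $X$, $y$, $p$ and $a_\beta$ vary by $O(\varepsilon)$ on each of them.

*Construction.* On the interior of $I$ we consider two kinds of *tasks* $k$, each with a measure $\nu_k$ of mass $|\nu_k|$ and a vector $b_k$. Tasks of mass zero are discarded.

- For a mode $\beta$, let $\nu_\beta=\theta_\beta\,dt$. Let $\hat a_\beta\in\mathcal A_\beta$ be the mean of $a_\beta$ with respect to $\nu_\beta$, and let $b_\beta=G_\beta\hat a_\beta$. The task is to use mode $\beta$ with the control $\hat a_\beta$ for a time $|\nu_\beta|$.
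- For a component $i$ of $\mu$, let $\nu_i=d\mu_i$ and $b_i=\Gamma e_i$. The task is to raise $\mu_i$ instantly by $|\nu_i|$.

The process $\pi'$ keeps the jumps of $\mu$ at the points $t_j$. On each $I$ it performs the tasks one after another, in an order to be chosen. A pulse falling at time $T$ is dropped. All estimates below are uniform in the orders.

The tasks of $I$ produce the total displacement $X(t_{j+1}^-)-X(t_j)$. Inside $I$ we can therefore write $X=X(t_j)+Y$ and $X'=X(t_j)+Y'$, where $Y'$ is the displacement produced by these tasks so far. Both $Y$ and $Y'$ are $O(\varepsilon)$. Hence $\delta=O(\varepsilon)$. Moreover $\int_I(\bar a'-\bar a)=0$.

*Expansion of the cost.* Identity (9) can be rearranged as

$$\begin{aligned}J(\pi')-J(\pi)={}&\int_0^T\Big(|S\bar a'|^2-\sum\theta_\beta|Sa_\beta|^2\Big)+\int_0^T|P\delta|^2\\&+\sum_I\int_I\Big(-\dot p\cdot(Y'-Y)+2Py'\cdot S(\bar a'-\bar a)\Big).\end{aligned}\tag{11}$$

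The first integral is nonpositive by Jensen's inequality, and the second is $O(\varepsilon^2)$. On $I$, put $\omega=\tilde A^\intercal p(t_j)+2P^\intercal Py(t_j)$ and $f=\tilde Ay(t_j)$. Then

$$-\dot p=\omega+2P^\intercal S\bar a+O(\varepsilon),\qquad y'(t)=\text{const}+(t-t_j)f+Y'(t)+O(\varepsilon^2).$$

The constant contributes nothing, because $\int_I(\bar a'-\bar a)=0$. The term of (11) that belongs to $I$ thus equals $\Phi'-\Phi+O(\varepsilon^2|I|)$, where

$$\Phi=\int_I\Big(\omega\cdot Y+2P\big(Y+(t-t_j)f\big)\cdot S\bar a\Big)dt$$

and $\Phi'$ is the same expression with $Y'$ and $\bar a'$.

*Choice of the order.* Let $n_k(t)=\nu_k((t_j,t))$. Almost everywhere on $I$,

$$Y=\sum_kn_kb_k+O(\varepsilon^2),\qquad t-t_j=\sum_{\beta}n_\beta,\qquad\bar a=\sum_\beta\theta_\beta\hat a_\beta+O(\varepsilon).$$

Put $\kappa_{k\beta}=\omega\cdot b_k+2P(b_k+\mathbb 1_{k\in\mathcal B}f)\cdot S\hat a_\beta$. Since $Y$ and $t-t_j$ are $O(\varepsilon)$,

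$$\Phi=\sum_{k,\beta}\kappa_{k\beta}\int n_k\,d\nu_\beta+O(\varepsilon^2|I|),\qquad \Phi'=\sum_\beta\kappa_{\beta\beta}\frac{|\nu_\beta|^2}2+\sum_{k\text{ before }\beta}\kappa_{k\beta}|\nu_k||\nu_\beta|.$$

The diagonal terms agree, because $\nu_\beta$ has no atoms. Draw independent random times with the laws $\nu_k/|\nu_k|$, and order the tasks by these times. Almost surely no tie involves a mode; other ties are broken arbitrarily. For $k\ne\beta$, the probability that $k$ comes before $\beta$ is $\int n_k\,d\nu_\beta/(|\nu_k||\nu_\beta|)$.

The expectation of $\Phi'$ is therefore $\Phi+O(\varepsilon^2|I|)$, and some order gives $\Phi'\le\Phi+c\varepsilon^2|I|$. Choose such an order on each $I$, and sum in (11). □

**Lemma 3.** *Let $\pi'$ be given by Proposition 3, and let $h=T/L$ satisfy $Nh\le1$. Then (3) has a feasible point with states bounded by $c$ and with $J_h\le J(\pi')+cNh$. The same inputs $(z_k,v_k)$, held constant on the grid cells, give an admissible triple with at most $cN$ switches, $J\le J(\pi')+cNh$ and $\|v\|^2\le cN/h$.*

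*Proof.* Write the jump of $x$ at $\tau_j$ as $\sum_i\gamma_{ji}Bv^i$ with $0\le\gamma_{ji}\le c$, and let $d_j=\tau_{j+1}-\tau_j$. Block $j$ consists of $r$ steps with $(z,v)=(0,\gamma_{ji}v^i/h)$, followed by $\lceil d_j/h\rceil$ steps with the pair $(z,M_\beta z)$ used on $[\tau_j,\tau_{j+1})$. All these pairs satisfy $v\in\mathrm{SOL}(Ez,D)$. Concatenate the blocks and keep the first $L$ steps; this truncation cannot increase the cost.

Let $\epsilon_j$ be the distance between the state at the start of block $j$ and $x(\tau_j^-)$, so that $\epsilon_0=0$. Each of the first $r$ steps adds $\gamma_{ji}Bv^i$ to the state, up to $O(h(1+\epsilon_j))$. The remaining steps are Euler steps for an affine equation with a bounded solution. Hence $\epsilon_{j+1}$, and the error at each of those steps, is at most $e^{c(d_j+h)}(\epsilon_j+ch)$. Since $\sum(d_j+h)\le c$, all these errors are $O(Nh)$.

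The pulse steps have $z=0$ and a bounded state, so each costs $O(h)$. The other steps of block $j$ reproduce the cost of $[\tau_j,\tau_{j+1})$ up to $O(h+(d_j+h)Nh)$. Summing gives the first claim. The same estimates hold with the exact flow in place of Euler steps. The bounds on the switches and on $\|v\|$ are read off the construction. □

Take $h\le N^{-3}$ in Lemma 3. Together with $V^*\le V$ and Propositions 1–3, this proves the following result.

**Theorem 1.** *Under Assumption 1, $V=V^*$, and this value is attained by a generalized process. Every optimal generalized process satisfies the conditions of Proposition 2. For every $N\ge1$, some admissible triple with piecewise constant $(z,v)$ and at most $cN$ switches has cost at most $V+cN^{-2}$.*

**Remark.** In [15] it is suggested to add $\alpha|v|^2$ to the running cost. Lemma 3, with $h\approx\alpha^{1/2}$ and $N\approx\alpha^{-1/6}$, shows that the infimum of the modified problem lies between $V$ and $V+c\alpha^{1/3}$ for small $\alpha>0$.

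Generalized processes cannot be avoided, even for Lipschitz dynamics or by perturbing the data. The next statement is proved in Appendix A.

**Proposition 4.** *For $n=2$, $m=1$ and $T=1$, there is a nonempty open set of data $(A,B,C,D,E,F,Q,U,x_0)$, with $D>0$, $E>0$ and $Q$ positive definite, for which (1)(2) has no optimal solution.*

## 3 Direct method

### 3.1 Convergence of the scheme

The *corrected scheme* is (3) with the dynamics replaced by

$$x_{k+1}=x_k+h(Ax_k+Bv_k+Fu_k)+\lambda_k,\qquad\lambda_k\in\Lambda,\tag{12}$$

where the new variables $\lambda_k$ carry no cost. Its value is denoted by $V_h^\Lambda$. Clearly $V_h^\Lambda\le V_h$.

Given a feasible point of the corrected scheme, let $\bar x$ and $\bar z$ be the step functions equal to $x_k$ and $z_k$ on the cell $[kh,(k+1)h)$. Decompose $v_k=\sum\theta_{k\beta}M_\beta z_k+v_k^\circ$ as in Lemma 1. The *lift* is the trajectory $\hat x$ of the form (7) that uses $z_k$ and $\theta_{k\beta}$ on cell $k$, and jumps by $hBv_k^\circ+\lambda_k$ at the end of that cell. Let $\hat J=\int\ell(\hat x,\bar z)$ be its cost.

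**Lemma 4.** *For small $h$, $\|\hat x-\bar x\|\le ch(1+J_h^{1/2})$ and $\hat J\le J_h+ch(1+J_h)$.*

*Proof.* On cell $k$,

$$\hat x(t)-\bar x(t)=\int_0^t\tilde A(\hat x-\bar x)+(t-kh)\Big(\tilde Ax_k+Fz_k+B\sum\theta_{k\beta}M_\beta z_k\Big).$$

Gronwall's lemma gives $\|\hat x-\bar x\|\le ch(\|\bar x\|+\|\bar z\|)$. For small $h$, we may replace $\|\bar x\|$ by $\|\hat x\|$ on the right. Lemma 2 then gives $\|\hat x-\bar x\|\le ch(1+\hat J^{1/2})$. Finally $\hat J^{1/2}\le J_h^{1/2}+c\|\hat x-\bar x\|$, and both claims follow. □

**Theorem 2.** *Under Assumption 1, the following hold.*

1. *For small $h$, $V-ch\le V_h\le V+ch^{2/3}$.*
2. *For small $h$, $|V_h^\Lambda-V|\le ch$. In particular, $|V_h-V|\le ch$ if $D$ is an $R_0$-matrix.*
3. *If feasible points of either scheme satisfy $J_h\to V$ as $h\to0$, then a subsequence of $\bar x$ converges weakly in $L^2$ to the mean state $y+\sum\theta_\beta\xi_\beta$ of an optimal generalized process.*

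*Proof.* Every lift satisfies $\hat J\ge V^*=V$, so Lemma 4 gives both lower bounds. If $J_h\to V$, the lifts form a minimizing sequence, and item 3 follows from the proof of Proposition 1. Proposition 3 and Lemma 3 give $V_h\le V+c(N^{-2}+Nh)$, and we choose $N=\lceil h^{-1/3}\rceil$.

It remains to bound $V_h^\Lambda$ from above. Let $\pi$ be optimal. We use sum-up rounding [13]: at step $k$, choose a mode $\beta_k$ that maximizes

$$\int_0^{(k+1)h}\theta_\beta-h\,\#\{j<k:\beta_j=\beta\}.$$

These numbers add up to $h$, so the maximum is positive. Let $\chi_\beta$ be the indicator of the cells on which $\beta$ is chosen. By induction the numbers $\int_0^{kh}(\theta_\beta-\chi_\beta)$ are at least $-h$. They add up to zero, so they are $O(h)$. Integrating by parts, we get for every $\varphi$ of bounded variation

$$h\sum_{j<k}\chi_\beta(jh)\varphi(jh)=\int_0^{kh}\theta_\beta\varphi+O\big(h(\sup|\varphi|+\operatorname{Var}\varphi)\big).\tag{13}$$

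For $1\le k<L$, let $a_k=(\xi_k,z_k)=a_{\beta_k}(kh)$ and $\mu_k=\mu(kh)$. Let $a_0=a_L=0$, $\mu_0=0$ and $\mu_L=\mu(T^-)$. Define

$$y_k=x_0+\Gamma\mu_k+h\sum_{j<k}\big(\tilde Ay_j+G_{\beta_j}a_j\big),\qquad x_k=y_k+\xi_k,\qquad v_k=M_{\beta_k}z_k.$$

This point is feasible for the corrected scheme, with $\lambda_k=\Gamma(\mu_{k+1}-\mu_k)+\xi_{k+1}-\xi_k$.

By (10), $y$ and the $a_\beta$ have bounded variation. Apply (13) to $\varphi=\tilde Ay+G_\beta a_\beta$. The discrete Gronwall lemma gives $y_k=y(kh)+O(h)$ for $1\le k<L$. Applying (13) to $\varphi=|Py+Sa_\beta|^2$ then gives $J_h=V+O(h)$.

If $D$ is an $R_0$-matrix, then $\Lambda=\{0\}$ and the two schemes coincide. □

**Remark.** After multiplication by $h$, the discrete cost of [15] contains the further term $h\,x_L^\intercal Qx_L$. This term is nonnegative, and it is $O(h)$ for the points we construct. All our estimates therefore hold for that version too.

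### 3.2 Sharpness of the exponent

**Theorem 3.** *Let $D$ be any matrix that is not an $R_0$-matrix. Let $n=2$, $T=1$ and $B=e_1\mathbf 1^\intercal$. There is a nonempty open set of data $(A,C,E,F,Q,U,x_0)$, with $E$ invertible and $Q$ positive definite, for which (1)(2) has no optimal solution and*

$$V_h\ge V+c^{-1}h^{2/3}\qquad\text{for all small }h.$$

*Consequently, for a given $D$, the estimate $V_h-V=O(h)$ holds for all data satisfying Assumption 1 if and only if $D$ is an $R_0$-matrix.*

*Proof.* If $v\in\mathrm{SOL}(q,D)$ has support $\sigma$, then $q=w-Dv$ lies in the image of the complementary matrix with columns $-De_i$ for $i\in\sigma$ and $e_i$ for $i\notin\sigma$. Choose $q>0$ outside the images of the finitely many singular complementary matrices. There are then $\eta,\kappa>0$ such that

$$|q'-q|\le2\eta\ \Longrightarrow\ q'>0\ \text{ and }\ \mathbf 1^\intercal v\le\kappa\ \text{ for all }v\in\mathrm{SOL}(q',D).\tag{14}$$

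As reference data, take $E=U=I$, $Q=I$, $F=0$, $Cx=x_2q$, $Ax=-(\kappa+2)x_2e_1$ and $x_0=(-1,1)$.

For data near these, consider the auxiliary problem of minimizing (1) subject only to

$$x=g+\zeta e_1,\qquad\dot g=Ax+Fu,\qquad g(0)=x_0,$$

with free controls $(\zeta,u)\in L^2$. This is a regular linear-quadratic problem, with control weight $\operatorname{diag}(Q_{11},U)$. Its solution $(x^*,u^*,\zeta^*)$ is given by a Riccati equation and depends continuously on the data in the $C^1$ norm. For the reference data it is $x^*=(0,1)$, $u^*=0$, $\zeta^*=1+(\kappa+2)t$. On an open neighbourhood of these data we thus have

$$\zeta^*(0)>0,\qquad\dot\zeta^*\ge\kappa+1,\qquad|Cx^*+Eu^*-q|\le\eta.$$

Since $\Lambda=\mathbb R_+e_1$, this solution has the form (7), in the inactive mode. Conversely, every admissible triple is feasible for the auxiliary problem, with $\zeta=\int_0^t\mathbf 1^\intercal v$. By Theorem 1, the auxiliary value is $V$. Write $\Delta$ for the deviation from the auxiliary solution. The auxiliary feasible set is affine, so on it

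$$J-V=\int_0^1\big(\Delta x^\intercal Q\Delta x+\Delta u^\intercal U\Delta u\big)\ge c^{-1}\big(\|\Delta\zeta\|^2+\|C\Delta x+E\Delta u\|^2\big).\tag{15}$$

An optimal triple would therefore satisfy $(x,u)=(x^*,u^*)$ and $\mathbf 1^\intercal v=\dot\zeta^*>\kappa$. This contradicts (14).

Now take a feasible point of (3) with $J_h\le V+1$. Its lift, with $\hat u=\bar z-K\hat x$, is also feasible for the auxiliary problem, and $C\hat x+E\hat u=Ez_k$ on cell $k$. Call the cell *expensive* if $|Ez_k-q|>2\eta$, and let $N$ be the number of expensive cells. Each of them contributes at least $\eta^2h$ to $\|C\Delta x+E\Delta u\|^2$.

The other cells form at most $N+1$ intervals, of total length $1-Nh$. On these cells, (14) and Lemma 1 give $v_k^\circ=0$ and $\mathbf 1^\intercal v_k\le\kappa$. Inside such an interval, $\Delta\zeta$ is therefore continuous with slope at most $-1$. If the interval has length $d$, it contributes at least $d^3/12$ to $\|\Delta\zeta\|^2$. By (15) and the convexity of $d^3$,

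$$\hat J-V\ge c^{-1}\Big(Nh+\frac{(1-Nh)^3}{(N+1)^2}\Big)\ge c^{-1}h^{2/3}$$

for small $h$. Lemma 4 gives $J_h\ge\hat J-ch$, which proves the lower bound. The last assertion follows with Theorem 2. □

**Remark.** The lower bound applies verbatim to exact solutions of (4) with $z$ constant on the cells. Integrating the dynamics more accurately does not remove it.

### 3.3 Examples

The first example shows that the state itself may have to chatter. Allowing measures or distributions as solutions of (2) is therefore not enough to restore existence.

**Example 1.** Let $E=U=I$, $Q=I$, $x_0=(0,0,1)$ and

$$\dot x=(v_1-v_2,\ x_1,\ 0),\qquad Cx=(x_1-x_3,\ x_1+x_3),\qquad D=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Here $\Lambda=\mathbb Re_1$. Complementarity forces $z=Cx+u\in\mathbb R^2_+\cup\mathbb R^2_-$, so $|u|\ge1-|x_1|$. The running cost is thus at least $\frac32+x_2^2+(|x_1|-\frac12)^2$.

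The value $3T/2$ is attained by giving weight $\frac12$ to $x_1=\frac12$, $z=(0,\frac32)$ and weight $\frac12$ to $x_1=-\frac12$, $z=(-\frac32,0)$. Along every minimizing sequence, $|x_1|\to\frac12$ in $L^2$, while $x_1=\dot x_2\rightharpoonup0$. At the limit state $x_1=0$, the running cost is at least $2$.

The next two examples show that neither part of Assumption 1 can be dropped from Theorem 2.

**Example 2** (only (a) fails). Let $\dot x=(v,0)$, $0\le v\perp x_1\ge0$ and $x_0=(0,1)$, with running cost $(x_1-x_2)^2+x_2^2+u^2$. Since $\frac d{dt}x_1^2=2x_1v=0$, we have $x_1\equiv0$ and $V=2T$. In (3) one may take $v=1/h$ at the first step and $v=0$ afterwards. Hence $V_h\to T$.

**Example 3** (only (b) fails). Let $T=3\pi$, $x_0=e_4$ and

$$\dot x=(v_1,\ x_3,\ x_1-x_2,\ -v_2),\qquad w=(u_1,\ x_2+v_2+u_2),$$

with running cost $x_4^2+100|u|^2$. In continuous time, $x_2(t)=\int_0^t(1-\cos(t-s))v_1(s)\,ds\ge0$, so $v_2\le|u_2|$. Therefore

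$$V\ge\min_{x_4(0)=1}\int_0^T\big(x_4^2+100\,\dot x_4^2\big)=10\tanh(3\pi/10)>7.$$

In (3), take $u=0$, with $v_1=M/h$ at the first step and $v_1=0$ afterwards. At step $k\ge1$ we get $x_2=M(1-\operatorname{Re}(1+ih)^{k-1})$ and $v_2=\max(0,-x_2)$. Let $j$ be the integer nearest to $2\pi/\arctan h$. For small $h$,

$$\operatorname{Re}(1+ih)^j\ge(1+h^2)^{j/2}(1-h^2/8)>1.$$

So $v_2$ is not identically zero, and it vanishes from time $2\pi+o(1)$ until $T$. Choose $M$ so that $x_4$ decreases exactly to $0$. This gives $\limsup V_h\le2\pi<V$.

## 4 The case $D=0$

In this section $D=0$, $E$ is invertible, $B$ is injective and $Q$ is positive definite. This covers Example 2 of [15], and its Example 7 with $\alpha=0$.

We have $\Lambda=B\mathbb R^m_+$ and $\Lambda_0=\{0\}$, and we take $\Gamma=B$. All the $M_\beta$ vanish. Replacing the $z_\beta$ by their mean, in the inactive mode, keeps the state and does not increase the cost. By Theorem 1, $V$ is the minimum of (1) under the convex constraints

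$$x(t)=x_0+B\mu(t)+\int_0^t(Ax+Fu),\qquad w=Cx+Eu\ge0,\qquad\mu\ge0\ \text{nondecreasing}.\tag{16}$$

The orthogonality condition has disappeared. Let $(x^*,u^*,w^*,\mu^*)$ be a solution. By convexity, every point satisfying (16) has

$$J-V\ge\int_0^T\big(\Delta x^\intercal Q\Delta x+\Delta u^\intercal U\Delta u\big)\ge c^{-1}\big(\|\mu-\mu^*\|^2+\|w-w^*\|^2\big),\tag{17}$$

where $\Delta x=x-x^*$ and $\Delta u=u-u^*$. In particular, the solution is unique.

**Theorem 4.** *Under the hypotheses of this section:*

1. *$\mu^*$, $x^*$ and $u^*$ are Lipschitz on $[0,T)$. The only possible jump is the initial one, $B\mu^*(0)$.*
2. *Problem (1)(2) has an optimal solution if and only if $\mu^*(0)=0$ and $\dot\mu^*\cdot w^*=0$ almost everywhere.*
3. *If $\dot\mu^*\cdot w^*=0$ almost everywhere, then $V_h-V=O(h)$. Otherwise $c^{-1}h^{2/3}\le V_h-V\le ch^{2/3}$ for small $h$.*
4. *The convex quadratic program obtained from (3) by deleting the orthogonality condition has the value $V+O(h)$.*

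*Proof.* 1. The statement is in the spirit of Hager's regularity theorem [7]; we give a direct proof and drop the stars. Let $\alpha(x,p)$ be the minimizer $\alpha_\beta$ of the inactive mode. Equation (8) reads $-\dot p=\Psi(x,p)$, where $\Psi(x,p)=\tilde A^\intercal p+\nabla_x\ell(x,\alpha(x,p))$ is Lipschitz.

For $z=\alpha(x,p)$ and $z'=\alpha(x',p)$, the two variational inequalities give $(\nabla_z\ell(x,z)-\nabla_z\ell(x',z'))\cdot(z-z')\le0$. Hence

$$(\Psi(x,p)-\Psi(x',p))\cdot(x-x')\ge2\ell(x-x',z-z')\ge c^{-1}|x-x'|^2.$$

Put $\psi(t)=B^\intercal\Psi(x(t),p(t))$. Since $x-B\mu$ and $p$ are Lipschitz and $B$ is injective,

$$(\psi(t)-\psi(s))\cdot(\mu(t)-\mu(s))\ge c^{-1}|\mu(t)-\mu(s)|^2-c\,|t-s|\,|\mu(t)-\mu(s)|.\tag{18}$$

Let $t\in(0,T)$ lie in the support of $d\mu_i$. By Proposition 2, $(B^\intercal p)_i$ attains its minimum value $0$ at $t$. Its derivative is $-\psi_i$, so $\psi_i(t^+)\le0\le\psi_i(t^-)$. Applying (18) across $t$ shows that $\mu$ has no jump in $(0,T)$. Consequently $\psi$ is continuous there, and $\psi_i=0$ on the support of $d\mu_i$.

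Now use $\tau=t+|\mu(t)|_1$ as a parameter. Then $t$, $\mu$ and $\psi$ are Lipschitz functions of $\tau$. We have $d\psi_i/d\tau=0$ almost everywhere on $\{\psi_i=0\}$, and $d\mu_i/d\tau=0$ off that set. Thus $(d\psi/d\tau)\cdot(d\mu/d\tau)=0$ almost everywhere, and (18) gives $|d\mu/d\tau|\le c\,dt/d\tau$. So $\mu$ is Lipschitz in $t$. By (10), so are $x$ and $u$.

2. An optimal triple solves the convex problem, with $\mu=\int_0^tv$. By uniqueness, the two conditions are necessary. If they hold, $(x^*,u^*,\dot\mu^*)$ is admissible and has cost $V$.

3. Suppose first that $\dot\mu^*\cdot w^*=0$ almost everywhere. Take $z_0=0$ and $v_0=\mu^*(h)/h$. For $k\ge1$, let $v_k$ be the mean of $\dot\mu^*$ on cell $k$, and let $(Ez_k)_i$ be the infimum of $w_i^*$ on that cell. These pairs are complementary. By item 1 and Gronwall's lemma, $z_k$ and $x_k$ are within $O(h)$ of the optimal values for $k\ge1$. Hence $V_h\le V+ch$, and Theorem 2 gives the reverse bound.

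Otherwise there are an index $i$ and an open interval $I$ on which $w_i^*\ge\eta>0$ and $\mu_i^*$ increases by some $d>0$. Take a feasible point of (3) with $J_h\le V+1$. Its lift satisfies (16) with a step function $\hat\mu$. The component $\hat\mu_i$ can jump only at the end of a cell on which $\hat w_i=0$. If it jumps $N$ times in $I$, then $\|\hat w-w^*\|^2\ge\eta^2(N-1)h$.

On $I$, the function $\hat\mu_i$ takes at most $N+1$ values. At least half of the range of $\mu_i^*$ lies at distance at least $d/(4(N+1))$ from all of them. Since $\mu_i^*$ is Lipschitz, it spends a time at least $c^{-1}$ in that part of its range. So $\|\hat\mu-\mu^*\|^2\ge c^{-1}(N+1)^{-2}$. Now (17) gives $\hat J-V\ge c^{-1}h^{2/3}$ for small $h$. We conclude by Lemma 4 and Theorem 2.

4. Since $\Lambda=B\mathbb R_+^m$, this program has the same feasible states and controls as the corrected scheme. □

**Remark.** The solution computed in [15, Example 7] for $\alpha=0$ appears to jump near $t=4.85$. By (17) and Lemma 4, the states of the global minimizers of (3) converge in $L^2$ to $x^*$, which is Lipschitz. Their limit has no interior jump.

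## 5 Conclusion

Under Assumption 1, the quadratic optimal control problem for an LCS with free final state always has a generalized solution, although it may have no ordinary one. The optimal value of the direct method converges to the infimum. Its worst-case order is one for $R_0$-matrices and $2/3$ for all other matrices $D$, and an explicit jump variable restores order one.

Three questions are not treated here. (i) The general two-point boundary conditions of [15] would require an exact correction of the final state on the grid. (ii) Our estimates concern global minima of (3), and not the stationary points that a local MPEC solver may return; the distinction disappears for the convex program of Theorem 4. (iii) Examples 2 and 3 show that a different discretization is needed in general when Assumption 1 fails.

## A Proof of Proposition 4

For $D,E>0$ we have $\Lambda=\{0\}$, and (4) reads

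$$\dot x=\tilde Ax+f_+z_++f_-z_-,\qquad z_\pm=\max(\pm z,0),\quad f_+=F,\quad f_-=BE/D-F.$$

### A.1 The reference problem

Take $A=0$, $C=0$, $D=E=U=1$, $Q=I$, $F=-e_1$, $B=-e_1-e_2$ and $x_0=(1,1)$. Then $f_+=-e_1$ and $f_-=-e_2$. With $s=x_1+x_2$ we have $\dot s=-|z|$, and the running cost is $\dot s^2+\frac12s^2+\frac12(x_1-x_2)^2$.

The integral of the first two terms is minimized by $s^*(t)=2\cosh((1-t)/\sqrt2)/\cosh(1/\sqrt2)$, for which $\dot s^*<0$ on $[0,1)$. Giving weight $\frac12$ to each of $z=\pm|\dot s^*|$ produces $x_1=x_2=s^*/2$. By Theorem 1, that minimum is $V$, and every admissible triple satisfies

$$J-V=\int_0^1\Big((\dot s-\dot s^*)^2+\tfrac12(s-s^*)^2+\tfrac12(x_1-x_2)^2\Big).\tag{19}$$

### A.2 Nearby problems

Suppose that a sequence of data converges to the reference data, and that each of these problems has an optimal triple. Below, $o(1)$ refers to this sequence and is uniform in $t$.

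By Theorem 1, Proposition 2 applies to these triples. Put

$$\varphi_\pm=\pm Kx-\frac{p\cdot f_\pm}{2U},\qquad\varphi=\varphi_+-\varphi_-.$$

The minimum condition gives $|z|=\max(\varphi_+,\varphi_-,0)$ and $z\varphi\ge0$. The costs are bounded, so $z$ is bounded in $L^2$, and $x$ and $p$ are uniformly bounded. It follows that $z$ is uniformly bounded, and that $x$, $p$ and $|z|$ are uniformly Lipschitz.

The cost depends continuously on the data, uniformly for $z$ in bounded subsets of $L^2$. The controls $z$ therefore form a minimizing sequence for the reference problem. By (19) and the uniform Lipschitz bound, $x\to(s^*/2,s^*/2)$ and $|z|\to|\dot s^*|$ uniformly. By (8), $p_1-p_2\to0$, and so $\varphi\to0$ uniformly.

Let $f=f_+-f_-$. Since $-\dot p=\tilde A^\intercal p+2Qx-2UK^\intercal(z-Kx)$, we find

$$\dot\varphi=\frac{f\cdot Qx}U+\Big[2K\tilde Ax+\frac{f\cdot\tilde A^\intercal p}{2U}+(Kf)(Kx)+K(f_++f_-)|z|\Big].$$

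The bracket is linear in $(x,p,|z|)$, with coefficients that tend to zero. Thus $\dot\varphi$ is Lipschitz, and

$$\ddot\varphi=\dot x_2-\dot x_1+o(1)=z+o(1).$$

On $[0,\frac12]$, $|z|$ is eventually bounded away from zero. Hence $\operatorname{sgn}(z)\,\ddot\varphi\ge\gamma$ almost everywhere on this interval, for some fixed $\gamma>0$. Since $\ddot\varphi=0$ almost everywhere on $\{\varphi=0\}$, that set is null in $[0,\frac12]$, and $\operatorname{sgn}z=\operatorname{sgn}\varphi$ almost everywhere there. In the sense of distributions,

$$\frac{d^2}{dt^2}|\varphi|\ge\operatorname{sgn}(\varphi)\,\ddot\varphi\ge\gamma\qquad\text{on }(0,\tfrac12).$$

This gives $\max(|\varphi(0)|,|\varphi(\frac12)|)\ge\gamma/32$, which contradicts $\varphi\to0$. So no problem in some neighbourhood of the reference data has an optimal solution. □
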